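# Turning points and the exact limit of bias reduction in quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel estimators improve on the sample quantile in the second term of the mean squared error. Bias reduction enlarges this gain, at the price of weights that change sign. We find the best gain available for a given number of sign changes, among all locally Lipschitz estimators, linear or not. Fix a level $p$ and an integer $r\ge2$, and require the mean sensitivity curve to have at most $r-2$ turning points at each distribution of the model. The best guaranteed reduction of the mean squared error is then $(\Lambda_r+o(1))Q'(p)^2n^{-2r/(2r-1)}$, with an explicit constant. The model may be anything between an $(r+1)$-parameter family of polynomial perturbations and a bounded class of square integrable quantile functions with $r$ equicontinuous derivatives near $p$. It enters the constant only through the range of $Q^{(r)}(p)/Q'(p)$. More generally, a positive continuous function of this ratio is an attainable gain if and only if an explicit differential equation has a global solution. Linear combinations of order statistics in the class attain the rate but not the constant.

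**Keywords:** bias reduction; quantile function; sensitivity curve; sign changes; second-order minimax; optimal kernel

**Mathematics Subject Classification:** 62G05, 62G20, 62C20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with quantile function $Q$, and fix $0<p<1$. The sample quantile function is $Q_n(u)=X_{(\lceil nu\rceil)}$. To first order, the mean squared error of $Q_n(p)$ is $p(1-p)Q'(p)^2/n$, and this is efficient in nonparametric models (Pfanzagl [1]). Reiss [2] showed that combining order statistics can improve the next term.

The usual way to combine them is the kernel estimator of Parzen [3],
$$\tilde Q_n(p)=\frac1h\int_0^1Q_n(u)\,\kappa\Big(\frac{u-p}{h}\Big)du .$$
For a kernel $\kappa$ of integral one, put
$$K(t)=\int_{-\infty}^t\kappa,\qquad m_i=\int t^i\kappa(t)\,dt,\qquad \psi(\kappa)=\int K(1-K).$$
The kernel has order $r$ if $m_1=\dots=m_{r-1}=0$. The expansions of Falk [4] and Sheather and Marron [5] then take the form
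$$AMSE=\frac{p(1-p)}nQ'(p)^2-\frac hnQ'(p)^2\psi(\kappa)+\Big(\frac{h^rm_r}{r!}Q^{(r)}(p)\Big)^2 .$$
If $\psi(\kappa)>0$, the best bandwidth gains an amount of order $n^{-2r/(2r-1)}$. Symmetric nonnegative kernels give $n^{-4/3}$. Sayah and Almi [6] applied the skewing method of Choi and Hall [7] to quantiles. Their convex combination of $\tilde Q_n$ and two of its tangent lines has bias $O(h^4)$, and it gains $n^{-8/7}$ when its variance constant is positive.

This improvement has a cost. A kernel of order $r$ changes sign at least $r-2$ times, so for $r>2$ an increase of one observation can lower the estimate. Such behaviour is excluded by the axioms of risk estimation (Aichele et al. [8]). Minimality of the number of sign changes is also the standard side condition for optimal kernels (Gasser, Müller and Mammitzsch [9], Granovsky and Müller [10]).

It is natural to ask whether the cost belongs to kernels or to the problem itself. One could choose the bandwidth from the data, subtract an estimated bias, or fit a parametric model. Korovkin's theorems [11] on operators with few sign changes concern linear operators and do not cover these procedures. The work of Mammitzsch [12] on the functional $\psi$ concerns kernels only. Golubev and Levit [13] obtained second-order minimax bounds over all estimators, but for distribution functions under integrated loss and with no restriction on signs. We know of no earlier second-order lower bound for nonlinear quantile estimators under such a restriction.

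The aim of this paper is to answer the question exactly. We count the turning points of the mean sensitivity curve, which is defined for nonlinear estimators as well. With $r-2$ turning points, the gain $n^{-2r/(2r-1)}$ cannot be exceeded uniformly, even over an $(r+1)$-parameter family. We find the exact constant and characterize the attainable gain functions. The proof rests on a sharp inequality between $\psi$ and $m_r$, valid without assumptions of symmetry or compact support.

We borrow four ideas: interpolation at the sign changes [11], Hájek's projection [14], differential inequalities for the bias (Hodges and Lehmann [15], Levit [16]), and comparison at a touching point, as for viscosity solutions [17]. Section 2 contains the results and proofs. Section 3 evaluates the constants and treats the estimator of [6]. Section 4 concludes.

## 2. Main results

Fix $r\ge2$ and a compact interval $I$ of length $\ell>0$. From now on
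$$h=n^{-1/(2r-1)},\qquad c(Q)=Q^{(r)}(p)/Q'(p).$$
The *gain* of an estimator $T$ is
$$\Delta_n(T,Q)=\frac1h\left(p(1-p)-\frac{n\,E_Q(T-Q(p))^2}{Q'(p)^2}\right).$$
The gain of the sample quantile tends to zero. A gain $\Delta$ is worth about $nh\Delta/(p(1-p))$ observations.

**Models.** Fix $M$, a neighbourhood of $p$ and a modulus of continuity $\omega$. Let $\mathcal S$ consist of the $Q\in C^1(0,1)$ such that:

- $Q'>0$, $\int Q^2\le M$, $Q'(p)\ge1/M$ and $c(Q)\in I$;
- on the neighbourhood, $|Q^{(i)}|\le M$ for $0\le i\le r$, and $Q^{(r)}$ has modulus $\omega$.

Let $\mathcal P$ be a family
$$Q_\theta(p+t)=Q_0(t)+\mu+\sigma t+\sum_{i=2}^{r-1}\theta_i\frac{t^i}{i!}+\sigma c\,\frac{t^r}{r!}.$$
Here $Q_0\in C^{r+1}[-p,1-p]$ is known, and its derivatives of orders $0,\dots,r$ vanish at $0$. The parameter $\theta=(\theta^\circ,c)$, with $\theta^\circ=(\mu,\sigma,\theta_2,\dots,\theta_{r-1})$, ranges over $\Theta=\Theta^\circ\times I$. The compact box $\Theta^\circ$ has nonempty interior and may be arbitrarily small. We require $Q_\theta'>0$ on $[0,1]$.

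The choice $Q_0=0$ gives polynomial quantile functions. A large multiple of $t^{2r+1}$ accommodates any $I$. The model is any $\mathcal Q$ with $\mathcal P\subset\mathcal Q\subset\mathcal S$.

**Estimators.** Write $X_i=Q(U_i)$ with $U_i$ uniform. For a locally Lipschitz $T:\mathbb R^n\to\mathbb R$, define its *weight function*
$$w(u)=\sum_{i=1}^nE\big[\partial_iT(X)\mid U_i=u\big].$$
This is the slope at $x=Q(u)$ of the mean sensitivity curve $x\mapsto\sum_iE[T\mid X_i=x]$.

Let $\mathcal T_n$ be the set of $T$ for which, at every $Q\in\mathcal Q$, the function $w$ is defined and has at most $r-2$ sign changes. This means that $s\,w(u)\prod_{i\le j}(u-z_i)\ge0$ almost everywhere, for some $s=\pm1$, $j\le r-2$ and real $z_i$. All of these may depend on $Q$ and $n$.

An L-statistic $\sum a_iX_{(i)}$ has
$$w(u)=n\sum_ia_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.\tag{2.1}$$
By Descartes' rule, $w$ has no more sign changes than the sequence $(a_i)$.

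**Constants.** Let $P_i$ be the Legendre polynomials and $\xi_r$ the smallest nonnegative zero of $P_{r-1}$. Put
$$D_r=\frac{(2r-1)^r}{r\,(2r-1)!!\,(r-1)^{r-1}\,|P_{r-2}(\xi_r)|^{2r-1}},$$
$$\kappa_r(t)=\sum_{i=0}^{r-2}\big(i+\tfrac12\big)P_i(\xi_r)P_i(t+\xi_r)\,1_{\{|t+\xi_r|\le1\}} .$$
For even $r$ we have $\xi_r=0$, and $\kappa_r$ is the minimum variance kernel of [9].

**Theorem 2.1.** *Let $\mathcal P\subset\mathcal Q\subset\mathcal S$, and let $G$ be continuous and positive on $I$. The following are equivalent.*

*(a) There are estimators $T_n$, belonging to $\mathcal T_n$ for large $n$, such that*
$$\liminf_{n\to\infty}\ \inf_{Q\in\mathcal Q}\big[\Delta_n(T_n,Q)-G(c(Q))\big]\ge0 .$$

*(b) The equation*
$$B'(c)=D_r\big(G(c)+B(c)^2\big)^r\tag{2.2}$$
*has a solution on the whole interior of $I$.*

*If (b) fails, then (a) fails along every subsequence of sample sizes.*

The proof occupies the next three subsections.

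### 2.1. A sharp inequality for kernels

We represent a kernel by $y=2K-1$ and enlarge the class slightly. Let $\mathcal C$ be the set of functions $y$ such that:

- $f=y-\operatorname{sgn}$ belongs to $L^2(\mathbb R)$, and $\int|t|^{r-1}|f|<\infty$;
- $s\Pi y'\ge0$ as a distribution, for some $s=\pm1$ and $\Pi(t)=\prod_{i\le j}(t-z_i)$ with $j\le r-2$ real nodes.

Put
$$\langle y,g\rangle=g(0)-\tfrac12\int fg',\qquad m_i(y)=\langle y,t^i\rangle,\qquad\psi(y)=\tfrac14\int(1-y^2).$$
For a kernel these are $\int g\kappa$, its moments, and $\psi(\kappa)$.

The positive distribution $\nu=s\Pi y'$ is a measure. Cutting off at infinity gives
$$\langle y,\gamma t^2\Pi\rangle=\frac s2\int\gamma t^2\,d\nu\tag{2.3}$$
for bounded smooth $\gamma$ with $(\gamma t^2\Pi)'=O(|t|^{r-1})$ at infinity.

**Theorem 2.2.** *If $y\in\mathcal C$, $m_1(y)=\dots=m_{r-1}(y)=0$ and $\psi(y)>0$, then*
$$|m_r(y)|/r!\ \ge\ D_r\,\psi(y)^r .$$
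*Equality holds for the kernel $\kappa_r$.*

We first prove two lemmas. Let $\Phi(t)=\frac2\pi t\arctan t$ and $\Phi_a(t)=a\Phi(t/a)$. Put $Z_a=\prod_i(1+z_i^2/a^2)^{1/2}$ if $j=r-2$, and $Z_a=\infty$ otherwise.

**Lemma 2.1.** *For $y\in\mathcal C$ and $a>0$, with $C$ depending only on $r$,*
$$\psi(y)+\tfrac14\|y-\Phi_a'\|_2^2\le C\Big(a+\sum_{i=2}^{r-1}a^{1-i}|m_i(y)|+a^{1-r}\frac{|m_r(y)|}{Z_a}\Big).$$

*Proof.* By scaling we may take $a=1$. The left side equals $\frac14\|\Phi'-\operatorname{sgn}\|_2^2+\langle y,\Phi\rangle$. Write $\Phi=t^2\vartheta$, where
$$\vartheta(t)=\frac2\pi\int_1^\infty\operatorname{Im}\frac1{t-\mathrm iv}\,\frac{dv}v .$$
The divided differences of $1/(t-\mathrm iv)$ are, up to sign, products of its values. Hence
$$|\vartheta[t_1,\dots,t_{l+1}]|\le\prod_{i\le l}(1+t_i^2)^{-1/2}.$$
Let $S_l(t)=t^2\prod_{i\le l}(t-z_i)(1+z_i^2)^{-1/2}$. These polynomials have bounded coefficients. Newton's interpolation formula gives
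$$\Phi=\sum_{l<j}\gamma_lS_l+\gamma(t)S_j,\qquad|\gamma_l|\le1,\quad|\gamma(t)|\le1 .$$
By (2.3), $|\langle y,\gamma S_j\rangle|\le|\langle y,S_j\rangle|$. The monomial $t^r$ occurs only in $S_{r-2}$, with coefficient $1/Z_1$. The bound follows. □

**Lemma 2.2.** *Given $\varepsilon,A>0$, there is $\delta>0$ with the following property. Let $y_n\in\mathcal C$ satisfy $\psi(y_n)\ge\varepsilon$, $|m_r(y_n)|\le A$ and $|m_i(y_n)|\le\delta$ for $1\le i<r$. Then, along a subsequence, $j=r-2$, the sign $s$ is constant, the nodes converge, and $y_n-y\to0$ weakly in $L^2$ for some $y\in\mathcal C$. Moreover,*
$$\psi(y)\ge\limsup\psi(y_n),\qquad m_i(y)=\lim m_i(y_n)\ \ (1\le i<r),\qquad0<|m_r(y)|\le\liminf|m_r(y_n)| .$$

*Proof.* Apply Lemma 2.1 with a small $a$, and then take $\delta$ small. This shows that $j=r-2$ and that the nodes are bounded in terms of $\varepsilon$ and $A$. With $a=1$, the lemma bounds $\|f_n\|_2$. We extract a subsequence as stated. The condition $s\Pi y'\ge0$ passes to the limit.

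By (2.3), $\int t^2d\nu_n$ is bounded. Beyond the nodes, $y_n$ is monotone and $f_n$ tends to zero at infinity. Thus, for a fixed large $L$,
$$|f_n(t)|\le C|t|^{-r}\quad(|t|>L),\qquad\int_{|t|>L}|t|^{r-1}|f_n|\le C .$$
Therefore $y\in\mathcal C$ and the moments of order less than $r$ converge. Also, $\psi=-\frac14\int f^2-\frac12\int f\operatorname{sgn}$ is upper semicontinuous along the subsequence.

Taking the supremum over smooth compactly supported $\chi$ with $0\le\chi\le1$, we have
$$s\langle y,t^2\Pi\rangle=\sup_\chi\lim_ns\langle y_n,\chi t^2\Pi_n\rangle\le\liminf_ns\langle y_n,t^2\Pi_n\rangle .\tag{2.4}$$
Hence $-C\delta\le sm_r(y)\le\liminf sm_r(y_n)$. Lemma 2.1 applied to $y$ bounds $|m_r(y)|$ below by a positive constant independent of small $\delta$. For small $\delta$ it follows that $sm_r(y)=|m_r(y)|>0$. □

*Proof of Theorem 2.2.*

*Step 1: polynomial kernels.* Consider a kernel of order $r$ that is a polynomial of degree at most $r-2$ on an interval and vanishes elsewhere. After a dilation, the interval is $\{|t+\xi|\le1\}$. The kernel reproduces polynomials of degree $r-1$ at $0$, so it equals
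$$\sum_{i\le r-1}\big(i+\tfrac12\big)P_i(\xi)P_i(t+\xi).$$
Its degree forces $P_{r-1}(\xi)=0$. By the Christoffel–Darboux formula it is a multiple of $P_{r-1}(t+\xi)/t$, so it has $r-2$ simple interior zeros.

Let $l_i=(2i-1)!!/i!$ be the leading coefficient of $P_i$. Orthogonality and the three-term recurrence give
$$m_r=-\frac{P_r(\xi)}{l_r}=\frac{(r-1)P_{r-2}(\xi)}{r\,l_r}.$$
Integration by parts gives $\psi=\int ty\kappa$. On the interval, $ty$ is a polynomial of degree $r$ vanishing at $0$. Its leading coefficient is $(2r-3)l_{r-2}P_{r-2}(\xi)/(r-1)$. Multiplying this by $m_r$ yields
$$\psi=\frac{r-1}{2r-1}P_{r-2}(\xi)^2>0 .$$
Thus $\psi^r/|m_r|$ is proportional to $|P_{r-2}(\xi)|^{2r-1}$.

With $d=r-1$, the function $(1-u^2)^2P_d'^2+d(d+1)(1-u^2)P_d^2$ has derivative $-2d(d+1)uP_d^2$. At a zero of $P_d$ it equals $d^2P_{d-1}^2$. So the ratio is largest at $\xi=\pm\xi_r$, where it equals $1/(r!D_r)$.

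Let $V>0$ be the maximum of $\psi-|m_r|$ over these kernels and their dilations.

*Step 2: a penalized problem.* On $\mathcal C$ consider
$$F_L=\psi-|m_r|-L\sum_{i=1}^{r-1}m_i^2,\qquad L\ge1.$$
Its supremum $V_L$ is at least $V$. Lemma 2.1 with a large $a$ shows that $F_L\ge V/2$ implies $|m_r|\le C$ and $\sum_{i<r}m_i^2\le C/L$. By Lemma 2.2, for large $L$ there is a maximizer $y$, and $m_r(y)\ne0$.

Put
$$q(t)=\operatorname{sgn}(m_r(y))\,rt^{r-1}+2L\sum_{i=1}^{r-1}i\,m_i(y)t^{i-1},\qquad e=y-q .$$
Let $\tilde y\in\mathcal C$ agree with $y$ outside a bounded set, and let $m_r(\tilde y)$ have the sign of $m_r(y)$. Then
$$0\ge F_L(\tilde y)-F_L(y)=\frac14\int\big[(y-q)^2-(\tilde y-q)^2\big]-L\sum_{i<r}\big(m_i(\tilde y)-m_i(y)\big)^2 .\tag{2.5}$$

*Step 3: the maximizer is a polynomial on an interval.* We use three perturbations.

First take $\tilde y=y\circ(\mathrm{id}+\epsilon v)^{-1}$, with $v$ smooth and compactly supported. Change variables in (2.5) and differentiate at $\epsilon=0$. This gives $(e^2)'=-2eq'$ as distributions. So $e^2$ is locally absolutely continuous, and $y$ is locally bounded. Consequently $dy$ is a signed measure with at most $r-2$ sign changes, atoms included.

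Second, suppose that $y$ jumps at $t_0$. Since $|e|$ is continuous, $q(t_0)$ is the midpoint of the jump. Replace $y$ by $q(t_0)$ on $(t_0,t_0+\epsilon)$. This splits the jump into two of the same sign and creates no new sign change. The right side of (2.5) becomes $\epsilon e(t_0+)^2/4+o(\epsilon)>0$, a contradiction.

Hence $y$ is continuous. On each component of $\{e\ne0\}$ we have $e'=-q'$, so $y$ is constant there. It follows that $y$ is locally Lipschitz, with $y'=q'1_{\{e=0\}}$ almost everywhere.

Third, suppose that $\{e\ne0\}$ has a bounded component. Replace $y$ by $y-\epsilon e$ on it. Then $q'\tilde y'\ge0$ everywhere. As $q'$ has degree $r-2$, we have $\tilde y\in\mathcal C$. The right side of (2.5) is again positive for small $\epsilon>0$, a contradiction.

Since $y$ tends to $\pm1$ at $\pm\infty$, we conclude that $y=q$ on a compact interval, $y=-1$ to its left, and $y=1$ to its right.

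*Step 4: removing the penalty.* Apply Lemma 2.2 to the maximizers as $L\to\infty$. The limit $y$ has $m_1=\dots=m_{r-1}=0$ and
$$\psi(y)-|m_r(y)|\ge\lim V_L\ge V.$$
The intervals of Step 3 stay bounded, because $\|f\|_2$ is bounded and $q$ has leading coefficient $\pm r$. Their lengths do not tend to zero. Otherwise $y$ would be a translate of $\operatorname{sgn}$, and $\psi(y)$ would vanish.

Along a further subsequence the intervals and polynomials therefore converge, and $y$ is one of the kernels of Step 1. Thus $\lim V_L=V$. Every $y$ as in the theorem consequently satisfies $a\psi(y)-a^r|m_r(y)|\le V$ for all $a>0$. Maximizing over $a$ and using Step 1 completes the proof. □

### 2.2. Necessity of the differential equation

Only the family $\mathcal P$ is used here. Let $T\in\mathcal T_n$, and put
$$B_n(\theta)=\frac{E_\theta T-\mu}{\sigma h^r},\qquad w_i=\int t^iw(p+t)\,dt,\qquad W=|w_0-1|+\sum_{i=1}^r|w_i| .$$
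The sample has a density and bounded support. By Rademacher's theorem and dominated convergence, $E_\theta T$ is differentiable, with gradient $\int w\,\nabla_\theta Q_\theta$. The components of $\nabla_\theta Q_\theta$ span the polynomials of degree $r$. Hence
$$\partial_cB_n=\frac{w_r}{r!\,h^r},\qquad W\le Ch^r\big(|B_n|+|\nabla B_n|\big).\tag{2.6}$$

Let $g\in C^r[-p,1-p]$. Interpolate $g$ at $0$, counted twice, and at the sign changes of $w(p+\cdot)$, whose node polynomial we call $\Pi$. The interpolant has coefficients at most $C\|g\|_{C^r}$, and the error is at most $C\|g\|_{C^r}|t^2\Pi|$. Since $t^2\Pi w$ has constant sign,
$$\Big|\int g(t)w(p+t)\,dt-g(0)\Big|\le C\|g\|_{C^r}W .$$
In particular, $\tilde w(t)=w(p+t)Q_\theta'(p+t)/\sigma$ has moments $\tilde w_0=1+O(W)$ and $\tilde w_i=O(W)$ for $1\le i\le r$.

When $W$ is small, define
$$y(t)=\frac2{\tilde w_0}\int_{-\infty}^{ht}\tilde w-1 .$$
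Then $y\in\mathcal C$ and $m_i(y)=O(Wh^{-i})$.

Put $S_i(u)=E[T\mid U_i=u]$. Projection onto sums of functions of single observations [14] and the Cauchy–Schwarz inequality give
$$n\operatorname{Var}T\ge n\sum_i\operatorname{Var}S_i(U_1)\ge\operatorname{Var}\sum_iS_i(U_1).$$
The derivative of $\sum_iS_i$ is $wQ_\theta'$. For $u=p+t$ and $v=p+t'$,
$$u\wedge v-uv=p(1-p)+(\tfrac12-p)(t+t')-tt'-\tfrac12|t-t'| .\tag{2.7}$$
Therefore
$$\frac{n\operatorname{Var}T}{\sigma^2}\ge p(1-p)\tilde w_0^2+(1-2p)\tilde w_0\tilde w_1-\tilde w_1^2-h\tilde w_0^2\psi(y).$$
Since $nh^{2r}=h$, we obtain, for small $W$,
$$\Delta_n(T,Q_\theta)+B_n(\theta)^2\le\tilde w_0^2\psi(y)+CW/h .\tag{2.8}$$

**Lemma 2.3.** *Let $T_n\in\mathcal T_n$.*

*(i) If $\Delta_n\ge0$ on $\mathcal P$, then $|B_n(\theta)|\le C/\operatorname{dist}(\theta,\partial\Theta)$ for large $n$.*

*(ii) If $|B_n|+|\nabla B_n|$ is bounded at points $\theta_n\in\Theta$, then at these points*
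$$\Delta_n+B_n^2\le\big(|\partial_cB_n|/D_r\big)^{1/r}+o(1).$$

*Proof.* (i) The hypothesis gives $hB_n^2\le1$. Let $\rho(\theta)$ be the distance to $\partial\Theta$, and consider a maximum point of $\rho|B_n|$. We may assume $\rho|B_n|\ge1$ there.

As $\rho$ is $1$-Lipschitz, $|\nabla B_n|\le|B_n|/\rho\le B_n^2$ at this point. By (2.6), $W\le Ch^rB_n^2\le Ch^{r-1}$, which is small. For $a\ge1$, (2.8) and Lemma 2.1 now give
$$B_n^2\le Ca+C(h+a^{1-r})B_n^2 .$$
Taking $a$ large bounds $B_n$ at the maximum point, and hence bounds $\rho|B_n|$ everywhere.

(ii) Here $W=O(h^r)$, so the corresponding functions $y_n$ satisfy $m_i(y_n)=O(h^{r-i})$. By (2.8) and Lemma 2.1, $\Delta_n+B_n^2$ is bounded above. It suffices to treat a subsequence on which $\Delta_n+B_n^2\to g>0$ and $|\partial_cB_n|\to b$.

By (2.8) and Lemma 2.2, we obtain a limit $y$ with $m_1=\dots=m_{r-1}=0$ and $\psi(y)\ge g$. The node polynomials $\Pi_n$ of $y_n$ have degree $r-2$ and bounded coefficients.

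For a fixed cutoff $\chi$, the ratio $Q_{\theta_n}'(p+t)/\sigma_n$ tends to $1$ uniformly on the support of $\chi(t/h)$. The integrand below has constant sign, so
$$s\langle y_n,\chi t^2\Pi_n\rangle\le(1+o(1))\Big|\int(t/h)^2\Pi_n(t/h)\,w(p+t)\,dt\Big|=\frac{|w_r|}{h^r}+o(1).$$
By (2.4) and (2.6), $|m_r(y)|\le r!\,b$. Theorem 2.2 gives $D_rg^r\le b$. □

*Proof of Theorem 2.1, (a) implies (b).* Suppose that (b) fails. For each $c_0\in I$, the solution of (2.2) vanishing at $c_0$ then blows up at an interior point of $I$, to the right or to the left of $c_0$.

Each kind of blow-up persists under small changes of $c_0$ and $G$. Indeed, solutions depend continuously on these data, and a solution reaching height $L$ blows up within distance $O(L^{1-2r})$. Thus the two kinds define open sets of points $c_0$ that cover $I$. The left endpoint belongs to the first set and the right endpoint to the second. By connectedness the sets meet.

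There are therefore $\varepsilon\in(0,\min G)$, points $c_-<c_0<c_+$ interior to $I$, and a function $H$ on $(c_-,c_+)$ with
$$H'=D_r(G-\varepsilon+H^2)^r,\qquad H(c_0)=0,\qquad H(c)\to\pm\infty\ \text{ as }c\to c_\pm .$$

Assume that (a) holds along a subsequence. Choose a closed ball in the interior of $\Theta^\circ$, with centre $\theta_0^\circ$. By Lemma 2.3(i), $B_n$ is uniformly bounded on the product of this ball and $[c_-,c_+]$. On that product, maximize
$$|B_n(\theta)|-|H(c)|-L|\theta^\circ-\theta_0^\circ|^2 .$$
The value at $(\theta_0^\circ,c_0)$ is nonnegative. For a large fixed $L$, the maximum is therefore attained at an interior point $\theta_n=(\theta^\circ_n,c_n)$, and $c_n$ stays away from $c_\pm$.

At $\theta_n$ we have $|B_n|\ge|H(c_n)|$ and $|\partial_cB_n|\le H'(c_n)$, and the other derivatives of $B_n$ are bounded. To see the derivative bounds, replace $|B_n|$ by whichever of $\pm B_n$ equals it at $\theta_n$; this point remains a maximum. Lemma 2.3(ii) gives
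$$\Delta_n(T_n,Q_{\theta_n})\le\big(H'(c_n)/D_r\big)^{1/r}-H(c_n)^2+o(1)=G(c_n)-\varepsilon+o(1),$$
contradicting (a). □

### 2.3. An estimator attaining the bound

We use the standard expansion of kernel quantile estimators [4, 5] in the following form. Write $\sigma=Q'(p)$.

**Lemma 2.4.** *Uniformly over $Q\in\mathcal S$ and functions $g$ supported in a fixed bounded interval,*
$$E\int Q_n(p+hx)g(x)\,dx=\int Q(p+hx)g(x)\,dx+O(\|g\|_1/n).$$
*If also $\|g\|_1=O(1)$, $\int g=1+O(h^2)$ and $\int xg=O(h)$, then*
$$n\operatorname{Var}\int Q_n(p+hx)g(x)\,dx=\sigma^2\Big[p(1-p)-\frac h2\iint|x-x'|g(x)g(x')\,dx\,dx'\Big]+o(h).$$

*Proof.* For $u$ near $p$, put $e(u)=U_{(\lceil nu\rceil)}-u$. The moments of uniform order statistics give $Ee(u)=O(1/n)$, $Ee(u)^4=O(n^{-2})$ and
$$n\operatorname{Cov}(e(u),e(v))=u\wedge v-uv+O(1/n).$$
Taylor's formula gives $Q_n(u)=Q(u)+Q'(u)e(u)$, with an error $O(1/n)$ in $L^2$. Outside the neighbourhood of $p$, we use $\int Q^2\le M$ and the exponential smallness of the beta density. Now integrate, using (2.7), the expansion $Q'(p+t)=\sigma+Q''(p)t+o(t)$, and $n^{-1/2}=o(h)$. □

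*Proof of Theorem 2.1, (b) implies (a).* By a diagonal argument it suffices, for each $\varepsilon>0$, to attain $G-\varepsilon$ for all large $n$. All estimates below are uniform over $\mathcal S$.

*Step 1: smooth ingredients.* Let $\bar c$ be the midpoint of $I$. Replace a solution $B$ of (2.2) by $\tau^{1/(2r-1)}B(\bar c+\tau(c-\bar c))$, with $\tau<1$ close to $1$. This function is defined on a neighbourhood of $I$. It solves (2.2) with $G$ replaced by $\tau^{2/(2r-1)}G(\bar c+\tau(c-\bar c))$. Approximate it in $C^1$ by a polynomial, again called $B$. Then $B'>0$ on a compact interval $I'$ containing $I$ in its interior, and $(B'/D_r)^{1/r}-B^2$ is as close to $G$ on $I$ as we wish.

Let $[\alpha,\beta]$ be the support of $\kappa_r$. Take a smooth cutoff that is positive exactly on $(\alpha,\beta)$ and close to $1$ in $L^1$ there. Multiply it by the polynomial of degree at most $r-1$ that makes the product $\kappa$ a kernel of order $r$. This polynomial is close to the one defining $\kappa_r$. So $\kappa$ has exactly $r-2$ zeros in $(\alpha,\beta)$, all simple, and nearly gives equality in Theorem 2.2. Denote its signs near $\alpha$ and $\beta$ by $s_-$ and $s_+$.

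Replace $B$ by $-B$ if $m_r(\kappa)<0$. For $\gamma\in I'$, put
$$a(\gamma)=\Big(\frac{r!\,B'(\gamma)}{m_r(\kappa)}\Big)^{1/r},\qquad d(\gamma)=B(\gamma)-\gamma B'(\gamma),\qquad\kappa^\gamma(x)=\frac1{a(\gamma)}\kappa\Big(\frac{x-h^{r-1}d(\gamma)}{a(\gamma)}\Big).$$
The approximations can be chosen so that
$$a(c)\psi(\kappa)-B(c)^2\ge G(c)-\varepsilon/2\qquad(c\in I).\tag{2.9}$$

Set aside $\lfloor\sqrt n\rfloor$ observations as a pilot sample. Let $Q^*$ be the sample quantile function of the remaining observations, and put
$$\mathcal M(\gamma)=E\int Q^*(p+hx)\kappa^\gamma(x)\,dx.$$
Apply Lemma 2.4 and Taylor's formula to $\kappa^\gamma$ and $\partial_\gamma\kappa^\gamma$. With $c=c(Q)$, and uniformly in $\gamma$,
$$\begin{aligned}\mathcal M(\gamma)&=Q(p)+\sigma h^r\big[B(\gamma)+(c-\gamma)B'(\gamma)\big]+o(h^r),\\ \mathcal M'(\gamma)&=\sigma h^r(c-\gamma)B''(\gamma)+o(h^r).\end{aligned}\tag{2.10}$$
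Also, $\mathcal M''$ is bounded. The bias is thus a tangent line of $B$, and its derivative in $\gamma$ vanishes to leading order at $\gamma=c$. This will keep the influence of the pilot sample small.

*Step 2: the estimator.* Fix a small $\delta>0$. Let $Y_0,\dots,Y_r$ be the pilot sample quantiles at the levels $u_l=p+(l+1)\delta$. Let $A_1(Y)$ and $A_r(Y)$ be the first and $r$th derivatives at $p$ of the polynomial interpolating the points $(u_l,Y_l)$. Put
$$\hat c=\Gamma(Y)=\chi_1\big(A_r(Y)/\chi_2(A_1(Y))\big).$$
Here $\chi_1$ and $\chi_2$ are smooth and have compactly supported derivatives. The function $\chi_1$ takes values in $I'$ and is the identity near $I$. The function $\chi_2$ is at least $1/(4M)$ and is the identity on $[1/(2M),2M]$. Then $\Gamma$ has bounded second derivatives, and $|\nabla\Gamma|\le C\delta^{-r}$ with $C$ independent of $\delta$.

By the continuity assumptions, there are $\zeta\in(0,\delta/2)$ and positive numbers $\varepsilon_\delta$, tending to $0$ with $\delta$, such that
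$$|\Gamma(Q(v_0),\dots,Q(v_r))-c|\le\varepsilon_\delta\quad\text{on }\ \mathcal A=\{v:\max_l|v_l-u_l|\le\zeta\}.\tag{2.11}$$
Put $\eta=C_0\varepsilon_\delta\delta^{-r}$, where $C_0$ is large and independent of $\delta$.

Choose a smooth function $\lambda$, supported in a small fixed neighbourhood of $0$, with
$$\int(hx)^i\lambda(x)\,dx=\sum_l(u_l-p)^i\quad(0\le i<r),\qquad\|\lambda\|_{C^2}=O(h^{1-r}).$$
Let $\varsigma(u)=s_+$ for $u>p$ and $\varsigma(u)=s_-$ otherwise. The estimator is
$$T_n=\int Q^*(p+hx)\kappa^{\hat c}(x)\,dx+s_+\eta h^r\Big[\sum_lY_l-\int Q^*(p+hx)\lambda(x)\,dx\Big]+n^{-2}\int_0^1Q^*\varsigma .\tag{2.12}$$
It is locally Lipschitz. The last two terms serve only to control signs.

*Step 3: the risk.* The last term of (2.12) is $O(n^{-2})$ in $L^2$ and can be ignored. Condition on the pilot sample. By Lemma 2.4, $n$ times the conditional variance is
$$\sigma^2\big[p(1-p)-h\,a(\hat c)\psi(\kappa)\big]+o(h).$$
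The loss of $\sqrt n$ observations is absorbed in the remainder.

By the moment conditions on $\lambda$, the bracket in (2.12) has conditional mean $\sum_l(Y_l-Q(u_l))+O(\delta^r)+o(1)$. The sum tends to zero in $L^2$. By (2.10) and (2.11), the conditional bias is therefore $\sigma h^r[B(c)+O(\varepsilon_\delta)+o(1)]$ in $L^2$. Consequently
$$\Delta_n(T_n,Q)\ge a(c)\psi(\kappa)-B(c)^2-C\varepsilon_\delta-o(1).$$
For small $\delta$ and large $n$, (2.9) makes this at least $G(c)-\varepsilon$.

*Step 4: the sign changes.* Call a quantity *negligible* if it is $O(\exp(-n^{1/4}))$. Write $w=w_{\rm pil}+w_{\rm main}+w_{\rm last}$. These are the contributions of the pilot sample, of the main sample through the first two terms of (2.12), and of the last term.

Averaged over the main sample, the derivative of $T_n$ in $Y_l$ is
$$g_l(Y)=\mathcal M'(\Gamma(Y))\,\partial_l\Gamma(Y)+s_+\eta h^r .$$
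This function and its gradient are bounded. By (2.10), (2.11) and the choice of $C_0$, it has sign $s_+$ on $\mathcal A$ for large $n$.

Let $\pi(v)$ be the joint density of the $r+1$ uniform pilot order statistics. Then
$$w_{\rm pil}(u)=\sum_l\int g_l(Q(v_0),\dots,Q(v_r))\,\pi(v)\big|_{v_l=u}\prod_{i\ne l}dv_i .$$
The spacings have a Dirichlet law with parameters of order $\sqrt n$. Thus $\pi$, extended by zero, is $C^1$, and it is negligible together with its gradient outside $\mathcal A$. It follows that:

- $w_{\rm pil}$ has sign $s_+$ up to a negligible error;
- $w_{\rm pil}$ is negligible for $u\le p+\delta/2$;
- $w_{\rm pil}'$ is negligible for $|u-p|\le\delta/2$.

Next, $w_{\rm main}$ is the polynomial (2.1) for the main sample and the deterministic kernel
$$\bar\kappa=E\kappa^{\hat c}-s_+\eta h^r\lambda .$$
Let $\gamma_0=\Gamma(Q(u_0),\dots,Q(u_r))$ and $a_0=a(\gamma_0)$. Any fixed deviation of $\hat c$ from $\gamma_0$ has negligible probability. Hence $\bar\kappa$ is bounded in $C^2$ and approaches $\kappa(x/a_0)/a_0$ in $C^1$.

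Formula (2.1) averages the coefficients with binomial weights at scale $n^{-1/2}=o(h)$. Its derivative similarly averages their first differences. Also, $w_{\rm last}=O(n^{-2})$ and $w_{\rm last}'=O(n^{-1})$. Therefore
$$h\,w(p+hx)-\kappa(x/a_0)/a_0\longrightarrow0\quad\text{in }C^1\text{ on bounded intervals.}$$

Fix $\alpha'\in(\alpha,0)$ and $\beta'\in(0,\beta)$ such that $(\alpha',\beta')$ contains the $r-2$ zeros of $\kappa$. The support of $\lambda$ can be taken well inside $(a(\gamma)\alpha',a(\gamma)\beta')$ for all $\gamma\in I'$. Since the zeros are simple, $w(p+hx)$ has exactly $r-2$ sign changes on $[a_0\alpha',a_0\beta']$ for large $n$.

It remains to consider $x$ outside this interval. For a small fixed $x_0>0$, the kernel $\bar\kappa$ has sign $s_+$ on $[a_0\beta'-x_0,\infty)$, up to a negligible error. For $x\ge a_0\beta'$, the other coefficients receive binomial weight at most $\exp(-C^{-1}nh^2)$. This is negligible because $nh^2\ge n^{1/3}$.

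Thus $s_+(w_{\rm main}+w_{\rm pil})$ is bounded below there by a negligible quantity, while $s_+w_{\rm last}=n^{-2}(1-o(1))$. So $w$ has sign $s_+$ for $x\ge a_0\beta'$. In the same way it has sign $s_-$ for $x\le a_0\alpha'$. Hence $T_n\in\mathcal T_n$, and Theorem 2.1 is proved. □

**Corollary 2.1.** *For every model $\mathcal P\subset\mathcal Q\subset\mathcal S$,*
$$\lim_{n\to\infty}\ \sup_{T\in\mathcal T_n}\ \inf_{Q\in\mathcal Q}\Delta_n(T,Q)=\Lambda_r:=\left(\frac{\pi\,(2r-3)!!}{(2r-2)!!\,D_r\,\ell}\right)^{2/(2r-1)} .$$
*If the supremum is restricted to L-statistics in $\mathcal T_n$ with nonrandom coefficients, the limit is*
$$\Lambda_r^L=\Big(1-\frac1{2r}\Big)\Big(\frac2{rD_r^2\ell^2}\Big)^{1/(2r-1)}<\Lambda_r .$$

*Proof.* For constant $G$, a maximal solution of (2.2) lives on an interval of length $J_rG^{1/2-r}/D_r$, where
$$J_r=\int(1+z^2)^{-r}dz=\frac{\pi(2r-3)!!}{(2r-2)!!}.$$
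Theorem 2.1 gives the first limit.

For an L-statistic, $\sigma B_n$ is affine in $(\theta^\circ,\sigma c)$. If the gain is nonnegative, Lemma 2.3(i) therefore bounds $B_n$ and $\nabla B_n$ on all of $\Theta$. The derivative $b=|\partial_cB_n|$ is constant, and $|B_n|\ge b\ell/2$ at one endpoint of $I$. Lemma 2.3(ii) bounds the gain there by
$$(b/D_r)^{1/r}-b^2\ell^2/4+o(1).$$
The maximum of the leading expression over $b\ge0$ is $\Lambda_r^L$.

To attain it, take $\kappa=\kappa_r$ and $B(c)=\pm b(c-\bar c)$ in Step 1, with the maximizing $b$. Then $\kappa^\gamma$ does not depend on $\gamma$. The corresponding kernel estimator belongs to $\mathcal T_n$ by (2.1), and Lemma 2.4 gives its gain.

Finally,
$$\frac{\Lambda_r}{\Lambda_r^L}=\frac{2r}{2r-1}\Big(\frac{rJ_r^2}2\Big)^{1/(2r-1)}>1,$$
because $rJ_r^2\ge\pi$ by Wallis' inequality. □

**Remark 2.1.** For $r=2$, the bound $\Lambda_2=(\pi/(3\ell))^{2/3}$ also applies to every Borel statistic that is nondecreasing in each observation. Its mollifications are smooth and nondecreasing. Their risks converge uniformly on $\mathcal P$, since the densities and their supports are uniformly bounded. The estimator (2.12) has a monotone mean sensitivity curve on the model, but we do not claim that it is monotone for every sample. For that stronger requirement, our results place the best constant between $\Lambda_2^L$ and $\Lambda_2$.

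**Remark 2.2.** The limit is imposed by the number of turning points, not by lack of information. Take $Q_0=0$ and allow one more turning point. The kernel $\kappa_{r+1}$, with a small fixed bandwidth $h_0$, has bias $O(1/n)$ on $\mathcal P$. By the calculation in Lemma 2.4, it lowers the first-order variance by $\sigma^2[h_0\psi(\kappa_{r+1})+O(h_0^2)]/n$. The saving is then a positive fraction of the sample.

## 3. Numerical values

Table 1 evaluates the formulas of Corollary 2.1 for $\ell=1$. No simulation is involved. For other ranges, both constants are multiplied by $\ell^{-2/(2r-1)}$.

**Table 1.** Best guaranteed gain for a given number of turning points.

| Turning points | Optimal kernel, $\lvert u\rvert\le1$, $u=t+\xi_r$ | $\xi_r$ | $D_r$ | Order of MSE gain | $\Lambda_r$ | $\Lambda_r^L$ |
|---|---|---|---|---|---|---|
| 0 | $1/2$ | $0$ | $3/2$ | $n^{-4/3}$ | 1.031 | 0.572 |
| 1 | $(1+\sqrt3\,u)/2$ | $1/\sqrt3$ | $25\sqrt3/4$ | $n^{-6/5}$ | 0.412 | 0.296 |
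| 2 | $(9-15u^2)/8$ | $0$ | $10976/405$ | $n^{-8/7}$ | 0.388 | 0.309 |

In these three cases, the nonlinear estimator gains about 80%, 39% and 26% more than the best L-statistic. With an odd number of turning points, the optimal kernel is skewed.

### 3.1. An example: the skewed estimator

Consider the estimator of Sayah and Almi [6], with tuning constants $\alpha,\varphi>0$ and the standard normal density as kernel. Its equivalent kernel is a positive multiple of
$$e^{-t^2/2}\cosh(\varphi t)\Big[\frac1{\cosh(\varphi t)}+2\alpha e^{-\varphi^2/2}\big(1+\varphi^2-\varphi t\tanh(\varphi t)\big)\Big].$$
The bracket is positive at $0$ and decreases to $-\infty$ as $|t|$ grows. By (2.1), the estimator has at most two turning points for every choice of $\alpha$, $\varphi$ and bandwidth.

Corollary 2.1 with $r=4$ therefore applies. No estimator with at most two turning points improves uniformly on the order $n^{-8/7}$ found in [6], even in the five-parameter family $\mathcal P$. No fixed tuning of the skewed estimator guarantees more than $\Lambda_4^L$, whereas estimators of the form (2.12) attain $\Lambda_4$. Remark 2.1 shows that the order $n^{-8/7}$ is out of reach for monotone estimators.

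## 4. Conclusions

For the models of Section 2, the number of turning points of the mean sensitivity curve determines how much an estimator can gain over the sample quantile. With $r-2$ turning points, the best guaranteed saving is asymptotically
$$\frac{\Lambda_r}{p(1-p)}\,n^{(2r-2)/(2r-1)}$$
observations. Neither additional smoothness nor knowledge of the family $\mathcal P$ increases it. Equation (2.2) describes the attainable positive continuous gain functions, and a kernel estimator with data-dependent width and shift attains them after two small sign corrections.

The results are asymptotic and concern a fixed interior level $p$. The optimal estimator uses the constants of the model. The exact constant under monotonicity for every sample remains open.

## References

1. J. Pfanzagl, Investigating the quantile of an unknown distribution, in *Contributions to applied statistics*, Basel: Birkhäuser, 1976, 111–126.
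2. R. D. Reiss, Estimation of quantiles in certain nonparametric models, *Ann. Statist.*, **8** (1980), 87–105.
3. E. Parzen, Nonparametric statistical data modeling, *J. Am. Stat. Assoc.*, **74** (1979), 105–121.
4. M. Falk, Relative deficiency of kernel type estimators of quantiles, *Ann. Statist.*, **12** (1984), 261–268.
5. S. J. Sheather, J. S. Marron, Kernel quantile estimators, *J. Am. Stat. Assoc.*, **85** (1990), 410–416.
6. A. Sayah, N. Almi, Improved the bias in kernel quantile function estimation, *AIMS Mathematics*, **8** (2023), 1784–1799.
7. E. Choi, P. Hall, On bias reduction in local linear smoothing, *Biometrika*, **85** (1998), 333–345.
8. M. Aichele, I. Cialenco, D. Jelito, M. Pitera, Coherent estimation of risk measures, arXiv:2510.05809.
9. T. Gasser, H. G. Müller, V. Mammitzsch, Kernels for nonparametric curve estimation, *J. R. Stat. Soc. B*, **47** (1985), 238–252.
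10. B. L. Granovsky, H. G. Müller, Optimizing kernel methods: a unifying variational principle, *Int. Stat. Rev.*, **59** (1991), 373–388.
11. P. P. Korovkin, Convergent sequences of linear operators, *Uspekhi Mat. Nauk*, **17** (1962), 147–152.
12. V. Mammitzsch, On the asymptotically optimal solution within a certain class of kernel type estimators, *Statist. Decisions*, **2** (1984), 247–255.
13. G. K. Golubev, B. Ya. Levit, On the second order minimax estimation of distribution functions, *Math. Methods Statist.*, **5** (1996), 1–31.
14. J. Hájek, Asymptotic normality of simple linear rank statistics under alternatives, *Ann. Math. Statist.*, **39** (1968), 325–346.
15. J. L. Hodges, E. L. Lehmann, Some applications of the Cramér–Rao inequality, *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951, 13–22.
16. B. Ya. Levit, On the second order asymptotically minimax estimates, *Teor. Veroyatnost. i Primenen.*, **25** (1980), 561–576.
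17. M. G. Crandall, H. Ishii, P. L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.*, **27** (1992), 1–67.
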